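# A sharp lower bound for the optimality gap of singular controls in fractional systems with small state delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider control-affine Caputo systems of order $\alpha\in(0,1)$ with smooth bounded data, a scalar control $|u|\le1$ and a state delay $h$. We prove a lower bound of order $h^\alpha$, as $h\to0$, for the amount by which the zero control misses the optimal value. The bound can be positive for a singular control that strictly satisfies the second order condition of Gasimov and Mahmudov. We find its best constant for every $\alpha$. This constant is continuous at irrational orders and discontinuous at rational ones, where it is given by the conformal map of the disc onto a regular polygon. Sharpness is shown on a scalar linear-quadratic example. Near the threshold at which the zero control stops being optimal in this example, we also determine, up to constant factors, how much can be gained over a sinusoidal control. The answer is expressed through the rational approximations of $\alpha$.

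**Keywords:** Caputo derivative; state delay; singular control; optimality gap; subordination; Diophantine approximation

## 1. Introduction

The maximum principle is now available for many fractional control problems, including problems with delay [1, 2]. Along a singular control the Hamiltonian does not depend on the control variable, so further tests are needed to decide whether such a control should be discarded.

The paper [3] gives a test of this kind for Caputo systems without delay. Quasi-singular controls are treated in [4], and delay in the control in [5]. For a delay $h$ in the state, Gasimov and Mahmudov [1, Theorem 4.2] give the condition
$$\big[\Delta_vH_y(t)+\Delta_vH_{y_h}(t+h)\big]\cdot\Delta_vf(t)\le0. \tag{1.1}$$
Here $f$ is the right-hand side of the system, $\Delta_v$ is the change produced by the control value $v$, and we have absorbed the weight $(T-t)^{\alpha-1}$ into the Hamiltonian $H$. The later paper [6] also obtains a higher order condition for state delay. These conditions are qualitative. We ask how far they can be improved into an estimate of the loss caused by keeping the singular control.

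Our answer concerns control-affine systems with smooth bounded data, $|u|\le 1$ and reference control $u=0$. Put $A=-H_{uy}\cdot f_u$ and $B=-H_{uy_h}\cdot f_u$, evaluated at $h=0$, where (1.1) becomes $A+B\ge0$. Theorem 4.1 states that
$$\liminf_{h\to0}\frac{J_h(0)-\inf J_h}{h^\alpha}\ \ge\ \frac{K(\alpha)}2\int_0^T\omega(t)^{-\alpha}\Big(|B(t)|-A(t)\cos\frac{\pi\alpha}2\Big)_+dt, \tag{1.2}$$
where $\omega(t)=\pi-\pi\alpha/2$ if $B(t)\ge0$ and $\omega(t)=2\pi-\pi\alpha/2$ otherwise. The constant $K(\alpha)$ equals $1$ for irrational $\alpha$ and is an explicit number greater than $1$ for rational $\alpha$. Theorem 4.3 shows that it is best possible for every $\alpha$, even among singular controls that satisfy (1.1) strictly. For the scalar example used there, Theorem 4.2 gives a two-sided estimate near the threshold of optimality, locally uniform in $\alpha$. One consequence is that the irrationality exponent of $\alpha$ can be read off from the asymptotics of the optimal value.

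The threshold $\cos(\pi\alpha/2)$ comes from an elementary Fourier computation, in the spirit of the frequency tests of periodic control [7, 8]. The difficulty lies in the pointwise constraint on $u$. The delay makes a whole arithmetic progression of frequencies profitable at once, and we must find how much weighted energy a bounded function can place near that progression.

We use Rogosinski's subordination argument [9] and Fejér's extremal polynomial [10]. Adding a harmonic in order to enlarge the fundamental of a bounded signal is the harmonic injection of power electronics [11]. A rational–irrational dichotomy of a different kind is known for Mather's minimal average action [12]. To our knowledge, the sharp bound (1.2) and the dependence of the gap on the arithmetic of $\alpha$ are new. No proof below relies on (1.1).

## 2. Preliminaries

Throughout, $0<\alpha<1$ and
$$\theta=\frac\alpha2,\qquad c=\cos\pi\theta,\qquad \omega_+=\pi(1-\theta),\qquad\omega_-=\pi(2-\theta).$$
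Thus $\pi/2<\omega_\pm<2\pi$. We write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$, and $M[\cdot]$ for the mean of a periodic function. Unless stated otherwise, $C$ denotes positive constants that depend only on $\alpha$ and can be chosen uniformly on compact subsets of $(0,1)$.

**Definition 2.1** ([13]). The fractional integrals are
$$I^\alpha x(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}x(s)\,ds,\qquad I^\alpha_{T-}x(t)=\frac1{\Gamma(\alpha)}\int_t^T(s-t)^{\alpha-1}x(s)\,ds.$$
For bounded $x$, the Caputo equation ${}^CD^\alpha y=x$ means $y=y(0)+I^\alpha x$.

We use three standard facts.

- The operator $I^\alpha$ is bounded from $L^\infty(0,T)$ to the Hölder space $C^\alpha[0,T]$.
- (Gronwall's inequality.) Let $x\ge0$ be bounded and vanish for $t\le0$. If $x\le a+LI^\alpha(x+x(\cdot-h))$ on $[0,T]$ with constants $a,L\ge 0$, then $x\le C(\alpha,L,T)\,a$, uniformly in $h\ge0$. This follows on using the norm $\sup e^{-\lambda t}x(t)$ with large $\lambda$.
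- (Averaging.) If $V$ is bounded and periodic and $a\in L^1(0,T)$, then $\int_0^Ta(t)V(t/h)\,dt\to M[V]\int_0^Ta\,dt$ as $h\to0$.

**Definition 2.2.** Let $\mathcal P$ be the set of measurable periodic functions $v:\mathbb R\to[-1,1]$ of mean zero, with arbitrary period. We write $v=\sum_{\xi\ne0}v_\xi e^{i\xi t}$ and put $z_\xi=2v_\xi$ for $\xi>0$, so that $\sum|z_\xi|^2\le2$. The Weyl integral of $v$ is
$$Wv(t)=\frac1{\Gamma(\alpha)}\int_{-\infty}^t(t-s)^{\alpha-1}v(s)\,ds .$$

If $v$ has period $P$, divide the line into the intervals $[nP,(n+1)P)$. Let $W_m(t)$ be the contribution to $Wv(t)$ of the $m$-th interval, counted backwards from the one containing $t$. Since $v$ has mean zero, $W_m=O((1+m)^{\alpha-2})$ uniformly in $t$. So the improper integral converges uniformly, and $Wv$ has Fourier coefficients $(i\xi)^{-\alpha}v_\xi$. Therefore
$$M\big[v\;Wv(\cdot-s)\big]=\frac12\sum_{\xi>0}\xi^{-\alpha}\cos(\xi s+\pi\theta)\,|z_\xi|^2. \tag{2.1}$$

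**Definition 2.3.** If $\alpha$ is irrational, let $\phi(\zeta)=\zeta$. If $\theta=p/q$ in lowest terms, so that $q\ge3$, let
$$\phi(\zeta)=\rho_q\int_0^\zeta(1+s^{2q})^{-1/q}ds,\qquad\rho_q=\frac{4q\,\Gamma(1/q)}{\Gamma(1/(2q))^2}.$$
In both cases write $\phi=\sum\phi_j\zeta^j$ and put $K(\alpha)=\sum_jj^{-\alpha}\phi_j^2$. Explicitly,
$$K(\alpha)=\begin{cases}1,&\alpha\notin\mathbb Q,\\[1mm] \displaystyle\rho_q^2\sum_{k\ge0}\binom{-1/q}{k}^2(2qk+1)^{-2-\alpha},&\alpha/2=p/q.\end{cases}\tag{2.2}$$

In the rational case the integral of $(1+s^{2q})^{-1/q}$ over $(0,1)$ is half of the beta integral over $(0,\infty)$, which gives $\phi(1)=1$ and $\rho_q>1$. By the Schwarz–Christoffel formula, $\phi$ maps the unit disc conformally onto the regular $2q$-gon
$$\mathcal R_q=\{z:\ |\operatorname{Re}(e^{i\pi k/q}z)|<1\ \text{ for all }k\in\mathbb Z\}.$$
Hence $1<\rho_q^2\le K(\alpha)\le\cos^{-2}(\pi/(2q))$. So $K$ is continuous exactly at the irrational points.

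For every $\alpha$, the functions $v_\pm(t)=\operatorname{Re}\phi(e^{i\omega_\pm t})$ belong to $\mathcal P$. All their positive frequencies are congruent to $\omega_\pm$ modulo $2\pi$. With $\kappa_\pm=K(\alpha)/(2\omega_\pm^\alpha)$, formula (2.1) gives
$$M[v_\pm Wv_\pm]=c\,\kappa_\pm,\qquad M[v_\pm Wv_\pm(\cdot-1)]=\mp\kappa_\pm. \tag{2.3}$$

**Lemma 2.1.** *Let $\theta=p/q$ in lowest terms, and let $\ell\ge1$ be an integer coprime to $q$. Let $Z=\sum Z_j\zeta^j$ be holomorphic in the unit disc, with $|\operatorname{Re}Z|\le1$ and $Z_j=0$ unless $j\in\ell+2q\mathbb N_0$. Then $\sum_{j\ge\ell}(\ell/j)^\alpha|Z_j|^2\le K(\alpha)$.*

*Proof.* We follow Rogosinski [9]. Since $Z(0)=0$, the maximum principle gives $|\operatorname{Re}Z|<1$. Moreover $Z(e^{i\pi k/q}\zeta)=e^{i\pi k\ell/q}Z(\zeta)$, and $k\ell$ runs through all residues modulo $q$. So $Z$ takes values in $\mathcal R_q$. Thus $Z=\phi\circ\gamma$, where $\gamma$ is a holomorphic self-map of the disc vanishing to order at least $\ell$ at $0$.

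Littlewood's subordination theorem [14, Chapter 6] states that composition with a holomorphic self-map fixing $0$ does not increase the $H^2$ norm. Apply it to the polynomial $\sum_{j\le x}\phi_j\zeta^j$, where $x\ge1$. Its composition with $\gamma$ has the same coefficients as $Z$ in all degrees at most $\ell x$. Hence
$$\sum_{j\le\ell x}|Z_j|^2\le\sum_{j\le x}\phi_j^2.$$
Integrating against $\alpha x^{-\alpha-1}dx$ over $[1,\infty)$ proves the lemma. ∎

For $0<\delta\le1$ and an integer $Q\ge1$, define, with the convention $1/0=\infty$,
$$\Lambda(\delta)=\max_{m\in\mathbb N}\ \min\Big\{\frac1{m^2},\ \frac{\delta m^\alpha}{\langle m\theta\rangle^2}\Big\},\qquad S(Q)=\sum_{m=1}^Q\frac{m^\alpha}{\langle m\theta\rangle^2}. \tag{2.4}$$
The term $m=1$ shows that $\Lambda(\delta)\ge\delta$. If $\alpha$ is irrational, then $\Lambda(\delta)\to0$ as $\delta\to0$.

**Lemma 2.2.** *If $\Lambda=\Lambda(\delta)<1/4$, there is an integer $Q\ge1$ with $Q^{-2}+\delta S(Q)\le C\Lambda$.*

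*Proof.* Let $Q$ be the largest integer with $2Q<\Lambda^{-1/2}$. Then $Q\ge1$ and $Q^{-2}\le16\Lambda$. By Dirichlet's theorem there are coprime integers $a,r$ with $1\le r\le2Q$ and $\varepsilon:=|r\theta-a|\le1/(2Q)$. Since $r^{-2}>\Lambda$, the definition of $\Lambda$ forces $\delta r^\alpha\varepsilon^{-2}\le\Lambda$. In particular $\varepsilon>0$.

For $m\le Q$ we have $|m\theta-ma/r|\le1/(2r)$. If $m=kr$, then $\langle m\theta\rangle=k\varepsilon$. Otherwise $\langle m\theta\rangle\ge\frac12\langle ma/r\rangle$, and the sum of $\langle ma/r\rangle^{-2}$ over such $m$ in a block of $r$ consecutive integers is at most $Cr^2$. At most $3Q/r$ blocks are needed. Since $r\le2Q\le1/\varepsilon$,
$$S(Q)\le r^\alpha\varepsilon^{-2}\sum_{k\ge1}k^{\alpha-2}+CQ^{1+\alpha}r\le Cr^\alpha\varepsilon^{-2}\le C\Lambda/\delta.\qquad∎$$

## 3. Representation formula

Our example is the scalar problem
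$$\begin{gathered}{}^CD^\alpha y=u,\qquad y=0\ \text{ on }[-h,0],\qquad|u|\le1,\\ J_h(u)=\int_0^Tu(t)\big[y(t)+b\,y(t-h)\big]dt\longrightarrow\min,\end{gathered}\tag{3.1}$$
where $b\in\mathbb R$. The optimality gap of the zero control is $\mathcal G_b(h)=-\inf J_h$. Put $\omega=\omega_+$ if $b\ge0$ and $\omega=\omega_-$ if $b<0$. For $v\in\mathcal P$ let $G_b(v)=-M[v\,(Wv+b\,Wv(\cdot-1))]$. By (2.1),
$$G_b(v)=\frac12\sum_{\xi>0}\xi^{-\alpha}\big(|b|\cos(\xi-\omega)-c\big)|z_\xi|^2. \tag{3.2}$$
Let $E(b)=\sup_{v\in\mathcal P}G_b(v)\in[0,\infty]$.

**Lemma 3.1.** *For all $T,h>0$ and $v\in\mathcal P$,*
$$Th^\alpha G_b(v)-C_{v,b}\,h^{1+\alpha}\le\mathcal G_b(h)\le Th^\alpha E(b). \tag{3.3}$$
*The constant $C_{v,b}$ does not depend on $T$ or $h$, and $C_{v,b}\le C$ if $|b|\le2$ and $v$ has a period in $[1,4]$. Consequently*
$$\lim_{h\to0}\frac{\mathcal G_b(h)}{Th^\alpha}=E(b).$$

*Proof.* Put $L=T/h$ and $k(r)=[r_+^{\alpha-1}+b(r-1)_+^{\alpha-1}]/\Gamma(\alpha)$, where $r_+^{\alpha-1}=0$ for $r\le0$. For a function $u$ on $[0,L]$, rescaling gives
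$$J_h(u(\cdot/h))=h^{1+\alpha}\mathcal Q(u),\qquad\mathcal Q(u)=\int_0^L\!\!\int_0^Lk(t-s)u(t)u(s)\,ds\,dt.$$

Let $v$ have period $P$, and put $\gamma_m=\int_0^P\!\int_0^Pk(t-s+mP)v(t)v(s)\,ds\,dt$. Then $\sum_{m\ge0}\gamma_m=-PG_b(v)$. The constant and linear Taylor terms of $k$ at $mP$ integrate to zero, so $\gamma_m=O((1+m)^{\alpha-3})$, with the stated uniformity. Let $n=\lfloor L/P\rfloor$, and take $u=v$ on $[0,nP]$ and $u=0$ elsewhere. Then
$$\mathcal Q(u)=\sum_{0\le m<n}(n-m)\gamma_m=-nP\,G_b(v)-\sum_{m\ge0}\min(m,n)\gamma_m=-L\,G_b(v)+O(1).$$
This proves the first inequality.

Now let $|u|\le1$ on $[0,L]$. Choose independent uniform signs $\epsilon_0,\dots,\epsilon_{n-1}$, and extend them to all integers by $\epsilon_{j+n}=-\epsilon_j$. Define $v\in\mathcal P$ by $v(t+jL)=\epsilon_ju(t)$ for $0\le t<L$. The expectation of $\epsilon_j\epsilon_{j'}$ is $(-1)^m$ if $j-j'=mn$, and zero if $n$ does not divide $j-j'$. Hence
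$$-L\,\mathbb E\,G_b(v)=\mathcal Q(u)+\int_0^L\!\!\int_0^Lu(t)u(s)\sum_{m\ge1}(-1)^mk(t-s+mnL)\,ds\,dt.$$
For large $n$, each of the two parts of $k$ gives an alternating series with decreasing terms. So the last integral tends to zero as $n\to\infty$, and $-\mathcal Q(u)\le L\,E(b)$. ∎

By (3.2) and (3.3), the zero control is optimal in (3.1) for all $T$ and $h$ when $|b|\le c$.

## 4. Statement of main result

Consider the system
$$\begin{cases}{}^CD^\alpha y(t)=f(t,y(t),y(t-h))+u(t)\,g(t,y(t),y(t-h)),&t\in[0,T],\\ y(t)=\varphi(t),&t\in[-1,0],\end{cases}\tag{4.1}$$
where $y(t)\in\mathbb R^n$ and $0\le h\le1$. From now on $f$ denotes the drift only. For $\beta\ge\alpha$ the cost is
$$J_h(u)=\Phi(y(T))+\int_0^T\frac{(T-t)^{\beta-1}}{\Gamma(\beta)}\,(f_0+u(t)g_0)(t,y(t),y(t-h))\,dt. \tag{4.2}$$

### Problem

Estimate $J_h(0)-\inf J_h$ from below for small $h$, the infimum being taken over measurable $u:[0,T]\to[-1,1]$. The data do not depend on $h$ and satisfy the following assumptions.

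- **(C1)** The functions $f,g,f_0,g_0$ are measurable in $t$ and of class $C^2$ in $(y,y_h)$. They are bounded together with these derivatives. Also $\Phi\in C^2$.
- **(C2)** The function $g$ is Lipschitz in $t$, uniformly in $(y,y_h)$, and $\varphi$ is Lipschitz.

Let $y^h$ be the trajectory of $u=0$, and put $g^h(t)=g(t,y^h(t),y^h(t-h))$. The Hamiltonian is
$$H=\Psi\cdot(f+ug)-\frac{(T-t)^{\beta-1}}{\Gamma(\beta)}(f_0+ug_0).$$

**Definition 4.1.** The conjugate function $\Psi^h\in L^1(0,T)$ is the solution of
$$\Psi^h(t)=-\frac{(T-t)^{\alpha-1}}{\Gamma(\alpha)}\Phi_y(y^h(T))+I^\alpha_{T-}\big[H^h_y+H^h_{y_h}(\cdot+h)\big](t). \tag{4.3}$$
The superscript means evaluation along $y^h$, $u=0$ and $\Psi^h$, with extension by zero beyond $T$. The zero control is *singular* if $H_u^h=0$ almost everywhere. We put
$$A=-H^0_{uy}\cdot g^0,\qquad B=-H^0_{uy_h}\cdot g^0.$$

Our $\Psi$ and $H$ are those of [1] multiplied by $(T-t)^{\alpha-1}/\Gamma(\alpha)$.

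The functions $y^h$ are bounded in $C^\alpha[-1,T]$, and $y^h\to y^0$ uniformly by Gronwall's inequality. For large $\lambda$, the right side of (4.3) is a contraction in the norm $\int_0^Te^{\lambda t}|\Psi|\,dt$, uniformly in $h$. For fixed $\Psi$ it is continuous at $h=0$, because translations are continuous in $L^1$. So $\Psi^h$ exists, is unique, and tends to $\Psi^0$ in $L^1$. Hence $H^h_{uy}$ and $H^h_{uy_h}$ converge in $L^1$, and $A,B\in L^1$.

Problem (3.1) is of this form with $\beta=1$, once $g_0=y+by_h$ is cut off outside a neighbourhood of the bounded set of reachable values. There $\Psi^h=0$, the zero control is singular for every $h$, and $A=1$, $B=b$. The left side of (1.1) equals $-(1+b)v^2$ for $t<T-h$ and $-v^2$ afterwards. So for $b>-1$, condition (1.1) holds strictly for every $v\ne0$.

**Lemma 4.1.** *Assume (C1)–(C2). Let $a_\pm:[0,T]\to[0,1]$ be Lipschitz functions with disjoint compact supports in $(0,T)$, and let $u_h(t)=\sum_\pm a_\pm(t)v_\pm(t/h)$. Then*
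$$\lim_{h\to0}h^{-\alpha}\Big[\frac{J_h(u_h)+J_h(-u_h)}2-J_h(0)\Big]=\sum_\pm\kappa_\pm\int_0^Ta_\pm^2\,(cA\mp B)\,dt.$$

*Proof.* In this proof constants may depend on the data and on $a_\pm$. The increment of the trajectory under $u_h$ satisfies
$$\Delta y=I^\alpha(u_hg^h)+I^\alpha r,\qquad|r|\le C\big(|\Delta y|+|\Delta y(\cdot-h)|\big).$$
Fix one sign, and let $P=2\pi/\omega_\pm$. The function $\gamma=a_\pm g^h$, extended by zero, is $\alpha$-Hölder uniformly in $h$. Let $\tilde\gamma$ equal $\gamma(jPh)$ on $[jPh,(j+1)Ph)$. Then $|\gamma-\tilde\gamma|\le Ch^\alpha$ and
$$h^{-\alpha}I^\alpha\big(\tilde\gamma\,v_\pm(\cdot/h)\big)(t)=\sum_{m\ge0}\tilde\gamma(t-mPh)\,W_m(t/h).$$
This differs from $\gamma(t)Wv_\pm(t/h)$ by at most
$$C\sum_{m\ge0}(1+m)^{\alpha-2}\min\{1,(1+m)^\alpha h^\alpha\},$$
which tends to zero. We absorb the terms $(\gamma-\tilde\gamma)v_\pm(\cdot/h)$ into $r$. Gronwall's inequality then gives $\|\Delta y\|_\infty\le Ch^\alpha$, and so $\|r\|_\infty\le Ch^\alpha$. Thus, uniformly in $t$,
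$$h^{-\alpha}\Delta y(t)=\sum_\pm a_\pm(t)g^0(t)\,Wv_\pm(t/h)+R_h(t)+o(1), \tag{4.4}$$
where $R_h=h^{-\alpha}I^\alpha r$, extended by zero to negative times, is bounded in $C^\alpha$. The same formula holds for $h^{-\alpha}\Delta y(t-h)$, with $Wv_\pm(t/h-1)$ in place of $Wv_\pm(t/h)$.

By the definition of $H$, the increment of the functional is $\Delta\Phi+\int\Psi^h\cdot{}^CD^\alpha\Delta y\,dt-\int\Delta H\,dt$. By (4.3) and Fubini's theorem, the middle term equals
$$-\Phi_y(y^h(T))\cdot\Delta y(T)+\int_0^T\big[H_y^h\cdot\Delta y(t)+H^h_{y_h}\cdot\Delta y(t-h)\big]dt.$$
Taylor's formula now gives
$$J_h(u_h)-J_h(0)=-\int_0^Tu_hH^h_u\,dt-\int_0^Tu_h\big[H^h_{uy}\cdot\Delta y(t)+H^h_{uy_h}\cdot\Delta y(t-h)\big]dt+O(h^{2\alpha}).$$

Insert (4.4) into the second integral and divide by $h^\alpha$. The terms containing $R_h$ tend to zero, because $u_h\to0$ weakly-$*$ and $\{R_h\}$ is relatively compact in $C[0,T]$. By averaging and (2.3), the other terms give the stated limit. The control $-u_h$ gives the same limit, and the first integral cancels when the two increments are added. ∎

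### Upper estimates for the example

Let $|b|=c+\delta$ with $0<\delta\le1$, and let $v\in\mathcal P$. Put
$$\Omega=\omega+2\pi\mathbb N_0,\qquad w(\xi)=(\omega/\xi)^\alpha.$$
For $\xi>0$ let $\xi^*$ be a nearest point of $\Omega$, and let $d(\xi)=|\xi-\xi^*|$. Define
$$N=\sum_{\xi>0} w(\xi)|z_\xi|^2,\qquad N_0=\sum_{\xi>0} w(\xi^*)|z_\xi|^2,\qquad D=\sum_{\xi>0} w(\xi)d(\xi)^2|z_\xi|^2.$$
By (3.2),
$$F(v):=\frac{2\omega^\alpha G_b(v)}\delta=N-\frac{|b|}\delta\sum_{\xi>0}w(\xi)\big(1-\cos d(\xi)\big)|z_\xi|^2.$$
Since $d\le\max(\pi,\omega)<2\pi$ and $c\le|b|\le2$, there is $C_0=C_0(\alpha)$, locally uniform in $\alpha$, with
$$N-\frac D\delta\le F(v)\le N-\frac D{C_0\delta}. \tag{4.5}$$

Clearly $N_0\le2$. Since $\xi^*>1$, we have $w(\xi)-w(\xi^*)\le w(\xi)d(\xi)$, so $N\le N_0+\sqrt{ND}$. This gives first $N\le4+D$ and then $N\le N_0+2\sqrt D+D$. Hence
$$F(v)\le N_0+2\sqrt D-\frac D{2C_0\delta}\qquad\text{if }\ \delta\le\frac1{2C_0}. \tag{4.6}$$
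It remains to bound $N_0$ in terms of $D$, using $|v|\le1$.

Fix an even Schwartz function $\chi\ge0$ with integral $1$ whose Fourier transform $\hat\chi$ vanishes outside $(-1,1)$. Then $1-Cx^2\le\hat\chi(x)^2\le1$. For $\eta>0$ put $\chi_\eta(r)=\eta\chi(\eta r)$, and define the local Fourier coefficients
$$X(t,\nu)=\int_{\mathbb R} v(t+r)e^{-i\nu r}\chi_\eta(r)\,dr.$$
Their mean squares in $t$ are
$$\mathcal X(\nu):=M\big[|X(\cdot,\nu)|^2\big]=\sum_{\xi\ne0}|v_\xi|^2\,\hat\chi\Big(\frac{\xi-\nu}\eta\Big)^2.$$
We need two consequences. First, $\xi\le\xi^*+\pi\le3\xi^*$ gives $w(\xi^*)\le3w(\xi)$. Keeping only the terms with $\xi>0$ and $\nu=\xi^*$, we get
$$4\sum_{\nu\in\Omega}w(\nu)\mathcal X(\nu)\ge N_0-C\eta^{-2}D. \tag{4.7}$$
Second, let $\Sigma\subset[2\eta,\infty)$ be a $2\eta$-separated set on which $d\ge2\eta$. The windows $|\xi-\nu|<\eta$, $\nu\in\Sigma$, are disjoint. In each of them $\xi>0$, $w(\nu)\le2w(\xi)$ and $d(\nu)\le2d(\xi)$. Hence
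$$\sum_{\nu\in\Sigma}w(\nu)d(\nu)^2\mathcal X(\nu)\le2D. \tag{4.8}$$

**Lemma 4.2.** *If $S=S(Q)<\infty$, then every $v\in\mathcal P$ satisfies*
$$N_0\le1+CQ^{-2}+C\sqrt{SD}.$$

*Proof.* Since $N_0\le2$, we may assume $SD\le1$. Take $\eta=\min_{1\le m\le Q}\langle m\theta\rangle$, so that $\eta^{-2}\le S$. For $|j|\le Q$ and $n\in\mathbb Z$ put $\nu_{j,n}=j\omega+2\pi n$. Since $\omega\in-\pi\theta+\pi\mathbb Z$, these frequencies have the following properties.

(a) $|\nu_{j,n}|\ge\pi\eta$ unless $j=n=0$.

(b) The numbers $\nu_{j,n}$ with $j$ odd are distinct and $2\pi\eta$-separated.

(c) If $j=2m+1$, $3\le|j|\le Q$ and $\nu_{j,n}>0$, then $d(\nu_{j,n})\ge2\pi\langle m\theta\rangle\ge2\pi\eta$.

We use two more nonnegative kernels. The first is Fejér's polynomial [10]
$$\Pi(x)=\text{const}\cdot\Big|\sum_{k=0}^Q\sin\frac{(k+1)\pi}{Q+2}\,e^{ikx}\Big|^2=\sum_{|j|\le Q}\lambda_je^{ijx},$$
normalized by $\lambda_0=1$. It has $\lambda_{-j}=\lambda_j$, $|\lambda_j|\le1$ and $\lambda_1=\cos\frac\pi{Q+2}$. Let $\Pi_o$ and $\Pi_e$ be the sums over odd and even $j$. Since $\Pi(x)\ge0$ and $\Pi(x+\pi)\ge0$, we have $|\Pi_o|\le\Pi_e$.

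The second kernel is $\sigma(s)=\sum_n\sigma_ne^{2\pi ins}$, where, for $\varepsilon>0$,
$$\sigma_n=e^{-\varepsilon|n|}\,w(\omega+2\pi|n|)^{1/2}=\frac1{\Gamma(\theta)}\int_0^\infty x^{\theta-1}e^{-x}\,e^{-(\varepsilon+2\pi x/\omega)|n|}dx.$$
It is an average of Poisson kernels, so $\sigma\ge0$. Put
$$Y_j(t,s)=\int v(t+r)e^{-ij\omega r}\sigma(s-r)\chi_\eta(r)\,dr=\sum_n\sigma_ne^{2\pi ins}X(t,\nu_{j,n}).$$
For every real $x$, the bound $|v|\le1$ gives
$$\Big|\sum_{j\text{ odd}}\lambda_je^{ijx}Y_j(t,s)\Big|\le\int\Pi_e(x-\omega r)\sigma(s-r)\chi_\eta(r)\,dr=1.$$
The last equality holds because, by (a), only the term $j=n=0$ of the Fourier expansion contributes.

Now $Y_{-j}=\overline{Y_j}$. For each $(t,s)$ choose $x$ with $e^{ix}Y_1=|Y_1|$. Then take the root mean square $\|\cdot\|$ in $t$ and $s$, to obtain
$$2\lambda_1\|Y_1\|\le1+2\sum_{3\le j\le Q,\ j\text{ odd}}\|Y_j\|. \tag{4.9}$$

For $j=2m+1$ with $3\le|j|\le Q$, define $x_j\ge0$ by
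$$x_j^2=\sum_{n:\ \nu_{j,n}>0}\sigma_n^2\,\mathcal X(\nu_{j,n}).$$
Since $\mathcal X$ is even, $\|Y_j\|^2=x_j^2+x_{-j}^2$. From $\nu_{j,n}\le|j|(\omega+2\pi|n|)$ and $|j|\le3|m|$ we get $\sigma_n^2\le3|m|^\alpha w(\nu_{j,n})$. By (a)–(c), inequality (4.8) applies to the set of all these positive frequencies, and it gives
$$\sum_j|m|^{-\alpha}\langle m\theta\rangle^2x_j^2\le D.$$
Each value of $|m|$ lies in $[1,Q]$ and occurs at most twice. So $\sum_jx_j\le\sqrt{2SD}$ by the Cauchy–Schwarz inequality, and (4.9) yields
$$4\sum_{n\ge0}\sigma_n^2\,\mathcal X(\omega+2\pi n)\le4\|Y_1\|^2\le\lambda_1^{-2}\big(1+2\sqrt{2SD}\big)^2.$$
Let $\varepsilon\to0$. By (4.7), the limit of the left side is at least $N_0-CSD$. Since $\lambda_1^{-2}\le1+CQ^{-2}$ and $SD\le1$, the lemma follows. ∎

**Lemma 4.3.** *Let $\alpha$ be rational. For each $\varepsilon>0$ there is $C_{\alpha,\varepsilon}$ such that every $v\in\mathcal P$ satisfies*
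$$N_0\le K(\alpha)+\varepsilon+C_{\alpha,\varepsilon}D.$$

*Proof.* Write $\theta=p/q$ in lowest terms and $\omega=\pi\ell/q$. Then $\ell$ is $q-p$ or $2q-p$, so it is coprime to $q$. Put $\mathcal J=\ell+2q\mathbb N_0$, so that $\Omega=(\pi/q)\mathcal J$.

For a real $2q$-periodic function $V(s)=\sum V_je^{i\pi js/q}$ with $|V|\le1$, define
$$\mathcal N(V)=4\sum_{j\in\mathcal J}(\ell/j)^\alpha|V_j|^2,\qquad\mathcal D(V)=|V_0|^2+\sum_{j\ge1,\ j\notin\mathcal J}(\ell/j)^\alpha|V_j|^2.$$
These functions $V$ form a weakly-$*$ compact set. Both functionals are continuous on it, because $\sum|V_j|^2\le1$ and the weights tend to zero.

If $\mathcal D(V)=0$, the real part of $Z=2\sum_{j\ge1}V_j\zeta^j$ is the Poisson integral of $V$, and Lemma 2.1 gives $\mathcal N(V)\le K(\alpha)$. So $\mathcal D$ is bounded away from zero on the compact set $\{\mathcal N\ge K(\alpha)+\varepsilon\}$. As $\mathcal N\le2$, it follows that
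$$\mathcal N(V)\le K(\alpha)+\varepsilon+C_{\alpha,\varepsilon}\mathcal D(V). \tag{4.10}$$

Take $\eta=\pi/(2q)$ and
$$V^t(s)=2q\sum_{k\in\mathbb Z}v(t+s+2qk)\,\chi_\eta(s+2qk).$$
Poisson summation gives $2q\sum_k\chi_\eta(s+2qk)=1$, so $|V^t|\le1$. The Fourier coefficients of $V^t$ are $X(t,\pi j/q)$. Apply (4.10) to $V^t$ and average in $t$. By (4.7), the mean of $\mathcal N(V^t)$ is at least $N_0-C\eta^{-2}D$.

The frequencies $\pi j/q$ with $j\ge1$ and $j\notin\mathcal J$ satisfy the hypotheses of (4.8). So they contribute at most $\eta^{-2}D$ to the mean of $\mathcal D(V^t)$. Finally $\mathcal X(0)\le D$, because $w(\xi)\ge1$ and $d(\xi)\ge1$ for $0<\xi<\eta\le\pi/6$. Combining these estimates proves the lemma. ∎

### The lower bound and its sharpness

**Theorem 4.1.** *Assume (C1)–(C2). Put $\omega(t)=\omega_+$ where $B(t)\ge0$ and $\omega(t)=\omega_-$ elsewhere. Then, with $K(\alpha)$ given by (2.2),*
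$$\liminf_{h\to0}\frac{J_h(0)-\inf J_h}{h^\alpha}\ge\frac{K(\alpha)}2\int_0^T\omega(t)^{-\alpha}\big(|B(t)|-cA(t)\big)_+dt.$$

*Proof.* The controls $\pm u_h$ of Lemma 4.1 are admissible. So the left side is at least
$$\sum_\pm\kappa_\pm\int_0^T a_\pm^2(\pm B-cA)\,dt.$$
The sets $\{B\ge0,\ B>cA\}$ and $\{B<0,\ -B>cA\}$ are disjoint. By regularity of Lebesgue measure, their indicators are limits in measure of pairs $a_+,a_-$ allowed in Lemma 4.1. Since $A,B\in L^1$, we may pass to the limit. ∎

In (3.1) with $|b|=c+\delta$, the sinusoid $\cos(\omega t/h)$ lowers the cost by $\delta Th^\alpha/(2\omega^\alpha)$ to leading order in $h$. The next theorem measures what the best control adds to this.

**Theorem 4.2.** *Let $0<\alpha<1$. There is $C$, uniform for $\alpha$ in compact subsets of $(0,1)$, with the following property. In problem (3.1), if*
$$|b|=c+\delta,\qquad0<\delta\le1/C,\qquad0<h\le T\delta^2/C,$$
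*then, with $\Lambda$ given by (2.4),*
$$1+\frac{\Lambda(\delta)}C\ \le\ \frac{2\omega^\alpha\,\mathcal G_b(h)}{\delta\,Th^\alpha}\ \le\ 1+C\Lambda(\delta). \tag{4.11}$$

*Proof.* For the upper bound it is enough, by Lemma 3.1, to show that $F(v)\le1+C\Lambda$ for every $v\in\mathcal P$. If $\Lambda\ge1/4$, this follows from (4.6) and $N_0\le2$. Otherwise take $Q$ from Lemma 2.2. Since $S=S(Q)\ge1$, inequality (4.6) and Lemma 4.2 give
$$F(v)\le1+CQ^{-2}+C\sqrt{SD}-\frac D{2C_0\delta}\le1+C(Q^{-2}+\delta S)\le1+C\Lambda.$$

For the lower bound, let $m$ attain the maximum in (2.4). Put $j=2m+1$, $\tau=\Lambda/40$ and
$$v(t)=\frac{\cos\omega t-\tau\cos j\omega t}{1-\tau}.$$
We have $\tau\le j^{-2}$ and $1-\cos jx\le j^2(1-\cos x)$, so $v\le1$. Since $j$ is odd, $v(t+\pi/\omega)=-v(t)$. Thus $v\in\mathcal P$, with period $2\pi/\omega\in[1,4]$.

Now $N\ge(1-\tau)^{-2}$ and $d(j\omega)=2\pi\langle m\theta\rangle$. Since $\Lambda\langle m\theta\rangle^2\le\delta m^\alpha$ and $4\pi^2<40$,
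$$\frac D\delta=\frac{4\pi^2\langle m\theta\rangle^2\tau^2}{\delta j^\alpha(1-\tau)^2}\le\frac\tau{(1-\tau)^2}.$$
By (4.5), $F(v)\ge(1-\tau)^{-1}\ge1+\Lambda/40$. Lemma 3.1 then bounds the middle term of (4.11) from below by $1+\Lambda/40-C'h/(T\delta)$, with $C'$ locally uniform in $\alpha$. Since $\Lambda\ge\delta$, the last term is at most $\Lambda/80$ when $h\le T\delta^2/(80C')$. ∎

**Theorem 4.3.** *Let $0<\alpha<1$. In problem (3.1) with $|b|=c+\delta$, and for either sign of $b$,*
$$\lim_{\delta\downarrow0}\ \lim_{h\to0}\ \frac{2\omega^\alpha\,\mathcal G_b(h)}{\delta\,Th^\alpha}=K(\alpha).$$
*Hence there is no $\alpha$ for which $K(\alpha)$ can be replaced by a larger number in Theorem 4.1. This remains true among problems in which, for every $h$, the zero control is singular and satisfies (1.1) strictly.*

*Proof.* By Lemma 3.1 the inner limit is $\sup_{\mathcal P}F$. By (2.3) it is at least $K(\alpha)$. If $\alpha$ is irrational, then $\Lambda(\delta)\to0$, and Theorem 4.2 gives the limit $1$.

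If $\alpha$ is rational, (4.6) and Lemma 4.3 give, for each $\varepsilon>0$ and all sufficiently small $\delta$,
$$F(v)\le K(\alpha)+\varepsilon+2\sqrt D-\frac D{4C_0\delta}\le K(\alpha)+\varepsilon+4C_0\delta,$$
uniformly in $v$. This proves the limit. The last two assertions follow because $A=1$ and $B=b$ in (3.1), and $b>-1$ for small $\delta$. ∎

**Example 4.1.** Let $\alpha=2/3$ and $b>0$ in (3.1). Then $c=1/2$, $\omega=2\pi/3$ and $q=3$, so the polygon is a hexagon. Condition (1.1) accepts the zero control for every $b>0$. This control is optimal for $b\le1/2$, while for $b>1/2$ it is not optimal once $h$ is small.

Formula (2.2) gives $K(2/3)\approx1.077$. So, in the limit of Theorem 4.3, the best control gains about $7.7\%$ more than the sinusoid. At every irrational order, however close to $2/3$, this advantage is zero in the same limit. For $\alpha=1/2$ the polygon is an octagon and $K(1/2)\approx1.045$.

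**Example 4.2.** Let $\alpha$ be irrational, and let $\mu\in[2,\infty]$ be its irrationality exponent. Equivalently, $\mu$ is the supremum of those $s$ for which $\langle m\theta\rangle\le m^{1-s}$ for infinitely many $m$. By Theorem 4.2, the relative gain
$$R(\delta)=\frac{2\omega_+^\alpha\,E(c+\delta)}\delta-1$$
is comparable to $\Lambda(\delta)$ for small $\delta$.

If $s>\mu$, then $\langle m\theta\rangle\ge c_sm^{1-s}$ for all $m$ and some $c_s>0$. Splitting the maximum in (2.4) at $m=\delta^{-1/(2s+\alpha)}$ gives $\Lambda(\delta)=O(\delta^{2/(2s+\alpha)})$. Conversely, if $\langle m\theta\rangle\le m^{1-s}$, then $\Lambda(\delta)\ge\delta^{2/(2s+\alpha)}$ at $\delta=m^{-2s-\alpha}$. Therefore
$$\liminf_{\delta\downarrow0}\frac{\log R(\delta)}{\log\delta}=\frac2{2\mu+\alpha}.$$
For a Liouville order, $R(\delta)$ tends to zero but is not $O(\delta^\varepsilon)$ for any $\varepsilon>0$.

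For a badly approximable order, such as $\alpha=1/\sqrt2$, both arguments apply with $s=2$. Successive denominators of the convergents of $\theta$ then have bounded ratios. As $\Lambda$ is nondecreasing, we obtain
$$E(c+\delta)-\frac\delta{2\omega_+^\alpha}\ \asymp\ \delta^{(6+\alpha)/(4+\alpha)}\qquad(\delta\downarrow0).$$

## 5. Conclusion

For control-affine Caputo systems satisfying (C1)–(C2), the two coefficients that enter the second order test also bound the optimality gap from below as the delay tends to zero. The best constant in this bound is $K(\alpha)$. It comes from a sinusoid at irrational orders and from the conformal map onto a regular polygon at rational ones.

For general systems we have proved only the lower bound. The matching upper bounds, including the Diophantine estimate (4.11), concern problem (3.1) near its threshold. The exact value of $E(b)$ above the threshold, and upper bounds for nonlinear systems, remain open.
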